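\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Complexity of PAC bandit algorithms in relative precision\\ with nearly minimal regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how many samples are needed to select a nearly best arm when inferior arms must be sampled as little as possible, under the confidence interval stopping rule of Billaud-Friess, Macherey, Nouy and Prieur. We first show that the upper confidence bound (UCB) algorithm minimizes the number of samples of every inferior arm. For arms with densities, under a mild condition, its total number of samples has a tail of order $\sqrt{\log t/t}$, hence an infinite mean. With many Gaussian arms, this number converges to a Fr\'echet law after an explicit normalization. We then determine for Gaussian arms, over all sampling rules and up to absolute constants, the smallest mean complexity compatible with a given excess of regret over UCB. A one-parameter modification of UCB attains the whole trade-off curve.
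\end{abstract}

\section{Introduction}

Given a set $\Xi$ of $K\ge2$ elements, we are interested in the problem
\begin{equation}
\max_{\xi\in\Xi}\ \mu_\xi,\qquad \mu_\xi=\E[Z(\xi)],
\end{equation}
where the random variables $Z(\xi)$, called arms, are accessible through independent samples. Let $\xi^\star$ be a maximizer, $\mu^\star$ the maximum and $\Delta_\xi=\mu^\star-\mu_\xi$. An algorithm is probably approximately correct (PAC) in relative precision if its output $\hat\xi$ satisfies $\P(\Delta_{\hat\xi}\le\tau|\mu^\star|)\ge1-\lambda$. If it draws $m(\xi)$ samples of $Z(\xi)$, its \emph{complexity} is $\M=\sum_\xi m(\xi)$ and its \emph{regret} is $\sum_\xi\Delta_\xi m(\xi)$. In a clinical trial, the former counts the patients and the latter measures the harm done by inferior treatments.

Billaud-Friess, Macherey, Nouy and Prieur \cite{BMNP} obtained the PAC guarantee with a stopping rule based on confidence intervals. On their first test case, they report a mean complexity of $1.9\cdot10^3$ for their adaptive algorithm, against $1.9\cdot10^8$ for UCB-V \cite{AMS} with the same stopping rule. Yet they describe UCB-V as optimal, in a sense that is left unspecified. We ask in what sense it is optimal, and \emph{what any sampling rule must pay to come close to this optimum}.

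Stopping a UCB algorithm when confidence intervals separate is a classical proposal \cite{JN}. Complexity bounds have been obtained by also sampling a challenger \cite{LUCB}, or by stopping on sample counts instead \cite{lil}. Closest to our work, Degenne et al.\ \cite{DNCP} multiply the exploration term by $\alpha>1$. They prove a complexity bound that diverges like $(\alpha-1)^{-2}$, and give no bound for $\alpha=1$ and no lower bound. Yang, Tan and Jin \cite{YTJ} show that, for any stopping rule, first-order optimal regret as $\lambda\to0$ forces $\E(\M)/\log(1/\lambda)\to\infty$. They achieve this regret with a ratio $o((\log\log(1/\lambda))^2)$. Balagopalan et al.\ \cite{brake} show that some algorithms never stop with positive probability, following a failure of their confidence intervals. The heavy tail found below occurs while the intervals are valid.

In this work we keep the stopping rule of \cite{BMNP} and let the sampling rule vary. When all intervals are valid, UCB samples each arm with $\Delta_\xi>\tau|\mu^\star|$ no more often than any other rule does (Proposition~\ref{prop:min}). The price is an infinite mean complexity (Proposition~\ref{prop:tail}), in particular on the test case above. For Gaussian arms with unit variance, put $\delta=\lambda/K$ and let $S$ be the usual complexity term, of order $\sum_{\xi\neq\xi^\star}\Delta_\xi^{-2}\log(1/(\delta\Delta_\xi))$. With many arms, the complexity of UCB is of order $S^2\log(S/\delta)$, and we identify its limit law (Proposition~\ref{prop:frechet}). Our main result (Proposition~\ref{prop:main}) is that the smallest mean complexity of a rule whose regret exceeds that of UCB by at most $r$ on average is of order
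\begin{equation}\label{eq:F}
F(r)=S+\frac{S^2}{r+r^2}\,\log\frac{S}{r\delta},\qquad 0<r\le S .
\end{equation}
Both averages are conditional on the validity of the intervals of the best arm. Unlike the lower bound of \cite{YTJ}, this result concerns one stopping rule. In exchange, it is non-asymptotic, uniform in the number of arms and in the gaps, and tight along the whole curve.

The analysis of count-based UCB indices through boundary crossing times also appears in \cite{LFH}. Our estimates are in the spirit of nonlinear renewal theory \cite{Siegmund,Woodroofe}, and formula \eqref{eq:rho} is a discrete analogue of Durbin's first-passage formula \cite{Durbin}.

Section~\ref{sec:one} deals with the upper confidence bounds of a single arm. Section~\ref{sec:alg} contains the results on optimization algorithms. Section~\ref{sec:test} returns to the test cases of \cite{BMNP}.

\section{Upper confidence bounds of a single random variable}\label{sec:one}

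In this section, $(Z_i)_{i\ge1}$ are i.i.d.\ Gaussian variables with mean $\mu$ and variance $1$, with natural filtration $(\F_m)$ and empirical means $\overline Z_m$. We set $W_m=m(\overline Z_m-\mu)$. The standard Gaussian density and distribution function are $\varphi$ and $\Phi$. The letters $C$ and $\kappa$ denote positive absolute constants that may change from line to line.

As in the experiments of \cite{BMNP}, we take $d_m=\delta/(2m^2)$. With $L=\log(4/\delta)$, define for real $m\ge1$
\[
\ell_m=\log(2/d_m)=L+2\log m,\qquad c_m=\sqrt{2\ell_m/m},\qquad b_m=mc_m .
\]
The confidence bounds are $\beta^\pm_m=\overline Z_m\pm c_m$. Let
\[
D_\eta=\{|W_m|\le\eta b_m\text{ for all }m\ge1\}.
\]
Mills' inequality gives $\P(D_1^c)\le\delta/\sqrt L$. By the law of the iterated logarithm, $\P(D_\eta)\to1$ as $L\to\infty$, for every $\eta>0$. We fix an absolute constant $L_0\ge16$ such that $\P(D_{1/4})\ge3/4$ for $L\ge L_0$, and we assume $L\ge L_0$ in this section.

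Since $\ell_m$ increases and $\ell_m m^{-2/L}$ decreases,
\begin{equation}\label{eq:reg}
(m/k)^{1/4}\le(m/k)^{1/2-1/L}\le c_k/c_m\le(m/k)^{1/2},\qquad1\le k\le m .
\end{equation}
It follows that
\begin{equation}\label{eq:b}
0\le b_{m+i}-b_m\le\min\left(\tfrac34c_m\,i,\ b_i\right).
\end{equation}
For $0<x\le2$, let $n(x)$ be the real number such that $c_{n(x)}=x$. Then
\begin{equation}\label{eq:n}
2L/x^2\le n(x)\le n(x')\le(x/x')^4\,n(x),\qquad 0<x'\le x .
\end{equation}
As $n(x)=2\ell_{n(x)}/x^2$ and $x^{-2}\le n(x)\le(c_1/x)^4$, the number $n(x)$ is within absolute constant factors of $x^{-2}\log(1/(\delta x))$ for $x\le1$.

We use the following facts on the Gaussian random walk, see \cite[Chapter VIII]{Siegmund} and \cite{CP}.

\begin{theorem}\label{th:walk}
For $\theta>0$,
\[
\psi(\theta):=\P(W_k+\theta k>0\text{ for all }k\ge1)=\exp\Big(-\sum_{k\ge1}\frac{\Phi(-\theta\sqrt k)}{k}\Big).
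\]
The first $k\ge1$ such that $W_k+\theta k>0$ has mean $1/\psi(\theta)$. Moreover $\psi(\theta)\sim\sqrt2\,\theta$ as $\theta\to0$.
\end{theorem}

Thus $\omega(\Delta):=2\psi(\Delta/2)/\Delta$ extends to a positive continuous function on $[0,\infty)$, with $\omega(0)=\sqrt2$.

\subsection{Records}

We call $\beta^+_m$ a \emph{record} if $\beta_m^+<\beta^+_k$ for all $k<m$. We denote by $\mathcal R$ the set of records, and we set $N(y)=\min\{m:\beta^+_m<y\}$.

\begin{proposition}\label{prop:rec}
Let $0<\Delta\le1$, $y=\mu+\Delta$, $n=n(\Delta)$ and $0<x\le\Delta/2$.
\begin{enumerate}
\item[(i)] $\P(\mathcal R\cap[y-x,y+x]\neq\emptyset)\le Cnx$.
\item[(ii)] This probability is $(2+o(1))\,\omega(\Delta)\,nx$ as $L\to\infty$ and $nx\to0$, uniformly in $\Delta$.
\item[(iii)] $\Delta\,\E[N(y-x)-N(y)]\le Cnx$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:rec}.
\end{proof}

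\subsection{Cost of a margin}

By (iii), a mean regret of order $nx$ suffices to push the upper bound below $y-x$ rather than below $y$. The next result is a converse, valid for arbitrary stopping times.

\begin{proposition}\label{prop:cost}
Let $0<\Delta\le1$, $y=\mu+\Delta$, $n=n(\Delta)$, $N=N(y)$, $x>0$ and $z=nx/4$. Then $N\ge n/4$ on $D_{1/4}$. Moreover, there is an event $B\in\F_N$ with $\P(B\cap D_1)\ge\kappa\min(1,z)$ such that
\begin{equation}\label{eq:cost}
\max(1,z)\ \P\big(B\cap\{\beta^+_M<y-x\}\big)\le11\,\Delta\,\E[(M-N)_+]
\end{equation}
for every finite stopping time $M$ that almost surely satisfies $\beta^+_M<y$ or $\beta^-_M>\mu$.
\end{proposition}

\begin{proof}
Let $Y_m=m(y-\beta^+_m)=m\Delta-W_m-b_m$, with $Y_0=b_0=0$, so that $N$ is the first $m$ with $Y_m>0$. With $z'=\min(z,1/5)$, define
\[
B_0=\big\{\tfrac34\Delta\le c_N\le\tfrac43\Delta,\ \ |W_k|\le b_k\text{ for all }k<N\big\},\qquad B=B_0\cap\{Y_N\le z'\}.
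\]
By \eqref{eq:reg}, $N\ge(3/4)^4n\ge n/4$ on $B_0$. On $D_{1/4}$, the inequality $Y_N>0$ gives $c_N<\frac43\Delta$, hence $N\ge L\ge16$. The inequality $Y_{N-1}\le0$ gives $c_{N-1}\ge\frac45\Delta$, hence $c_N\ge\frac34\Delta$. So $D_{1/4}\subset B_0$, which proves the first claim.

Given $\F_{m-1}$, on $\{N\ge m\}$, the variable $Y_m$ is Gaussian with variance $1$ and some mean $a\le1$. By log-concavity of $\Phi$, the conditional probability of $Y_m>z'$ given $Y_m>0$ is
\[
\frac{\Phi(a-z')}{\Phi(a)}\le\frac{\Phi(1-z')}{\Phi(1)}\le1-\kappa z'.
\]
Summing over $m$ gives $\P(B)\ge\kappa z'\P(B_0)$. On $B$ we have $|W_N|=|N\Delta-b_N-Y_N|\le b_N/3$. Therefore $D_1$ holds as soon as $|W_{N+i}-W_N|\le b_i/4$ for all $i$, which has conditional probability at least $3/4$. This gives $\P(B\cap D_1)\ge\kappa\min(1,z)$.

It remains to prove \eqref{eq:cost}. On $B$ we have $y-\beta_N^+\le z/N\le x$, so $\beta^+_M<y-x$ implies $M>N$ and $Y_M>z$. We work conditionally on $\F_N$, on the event $B\cap\{M>N\}$. Let $J=M-N$, $U=W_N-W_M$ and $\varrho=\Delta\,\E[J]$, which we may assume finite. Wald's identities give $\E[U]=0$ and $\E[U^2]=\E[J]$. Also
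\begin{equation}\label{eq:YM}
Y_M\le\tfrac15+U+\Delta J .
\end{equation}
If $\beta^+_M<y$, then $Y_M>0$ and $U_-\le\frac15+\Delta J$. If $\beta^-_M>\mu$, then $W_M>b_N$, so $-U\ge\frac23b_N\ge1/\Delta$ and $U_-\le\Delta U^2$. Hence
\[
\E[U_+]=\E[U_-]\le\tfrac15+2\varrho .
\]
Since $J\ge1$, we have $\E[U\mid\F_{N+1}]=W_N-W_{N+1}$, and Jensen's inequality gives $\E[U_+]\ge1/\sqrt{2\pi}$. Thus $11\varrho\ge1$. By \eqref{eq:YM}, $\E[(Y_M)_+]\le\frac25+3\varrho\le11\varrho$. These two bounds and Markov's inequality yield $\max(1,z)\,\P(Y_M>z)\le11\varrho$. Integrating over $B\cap\{M>N\}$ gives \eqref{eq:cost}.
\end{proof}

\section{Optimization algorithms with nearly minimal regret}\label{sec:alg}

Each arm now carries its own sequence of i.i.d.\ samples, and these sequences are independent. Let $\tau\in[0,1)$, $\lambda\in(0,1)$, $\delta=\lambda/K$ and $\epsilon=\tau/(2+\tau)$. Following \cite{BMNP}, we set $\beta^\pm_{\xi,m}=\overline{Z(\xi)}_m\pm c_{\xi,m}$ with
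\begin{equation}\label{eq:radii}
c_{\xi,m}=\sqrt{\frac{2\gamma_\xi\log(2/d_m)}m}\qquad\text{or}\qquad
c_{\xi,m}=\sqrt{\frac{2\overline{V(\xi)}_m\log(3/d_m)}m}+\frac{3w_\xi\log(3/d_m)}m .
\end{equation}
The first choice is for sub-Gaussian arms with variance proxy $\gamma_\xi$. The second is for arms with values in an interval of length $w_\xi$, and $\overline{V(\xi)}_m$ is the empirical variance. In both cases the $m$th interval misses $\mu_\xi$ with probability at most $d_m$ (see \cite[Theorem 1]{AMS} for the second). Let $A_\xi$ be the event that all the intervals of arm $\xi$ contain $\mu_\xi$, and let $A=\bigcap_\xi A_\xi$. Then $\P(A_\xi)\ge1-\delta$ and $\P(A)\ge1-\lambda$.

We drop the index $m$ when it is the current number of samples. An arm is \emph{active} if $\beta^+_\xi\ge\max_\nu\beta^-_\nu$, and \emph{precise} if $c_\xi\le\epsilon|\overline{Z(\xi)}|$. The stopping condition of \cite[Algorithm 2]{BMNP} is
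\begin{equation}\label{eq:stop}
\text{only one arm is active, or all active arms are precise.}
\end{equation}
For $\tau=0$, this is the usual separation test of best arm identification.

A \emph{sampling rule} samples each arm once, then takes its decisions as a function of past observations and of an independent random seed. It may terminate only when \eqref{eq:stop} holds. The output is chosen as in \cite{BMNP}, whose argument for its correctness on $A$ does not involve the sampling rule.

\begin{lemma}\label{lem:stop}
Assume that \eqref{eq:stop} holds, that $\beta^-_\nu\le\mu_\nu$ for all $\nu$, and that $\beta^+_{\xi^\star}\ge\mu^\star$. If $\Delta_\xi>\tau|\mu^\star|$, then
\[
\beta^+_\xi<\max_\nu\beta^-_\nu\qquad\text{or}\qquad\beta^+_\xi\le\mu^\star-\tfrac12(\Delta_\xi-\tau|\mu^\star|).
\]
In both cases $\beta^+_\xi<\mu^\star$.
\end{lemma}
\begin{proof}
The arm $\xi^\star$ is active. If the first alternative fails, $\xi$ is active too, so it is precise. Then $c_\xi\le\epsilon(|\beta^+_\xi|+c_\xi)$, that is $2c_\xi\le\tau|\beta^+_\xi|$. With $h=\mu^\star-\beta^+_\xi$, we get $\Delta_\xi\le h+2c_\xi\le h+\tau|h|+\tau|\mu^\star|$. Hence $h>0$ and $2h\ge\Delta_\xi-\tau|\mu^\star|$.
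\end{proof}

The quantitative results will use the following assumption.
\begin{itemize}
\item[(G)] The arms are Gaussian with variance $1$, $c_{\xi,m}=c_m$ and $L\ge L_0$. For all $\xi\ne\xi^\star$, we have $0<\Delta_\xi\le1$ and $\Delta_\xi\ge2\tau|\mu^\star|$.
\end{itemize}
Any known common variance reduces to $1$ by scaling. Under (G), we set
\[
n_\xi=n(\Delta_\xi),\qquad S=\sum_{\xi\ne\xi^\star}n_\xi,\qquad\Delta_{\min}=\min_{\xi\ne\xi^\star}\Delta_\xi .
\]
We write $D_\eta(\xi)$ for the event $D_\eta$ of arm $\xi$. Here $\P(A^c)\le1/\sqrt L$, so $\P(A\cap D_{1/4}(\xi))\ge1/2$. By Lemma~\ref{lem:stop}, every sampling rule satisfies at termination
\begin{equation}\label{eq:margin}
X:=\mu^\star-\max_{\xi\ne\xi^\star}\beta^+_\xi\ \ge\ \min\big((1-\eta)c_{\M},\ \Delta_{\min}/4\big)\qquad\text{on }A\cap D_\eta(\xi^\star).
\end{equation}

\subsection{UCB algorithm}

The UCB algorithm samples an arm with largest $\beta^+_\xi$ until \eqref{eq:stop} holds. With the second choice in \eqref{eq:radii}, it is the UCB-V algorithm tested in \cite[Section 4.1]{BMNP}. Let $N_\xi(y)=\min\{m:\beta^+_{\xi,m}<y\}$ and $N_\xi=N_\xi(\mu^\star)$.

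\begin{proposition}[Optimality of UCB]\label{prop:min}
Let $\Delta_\xi>\tau|\mu^\star|$. On $A$, every sampling rule satisfies $m(\xi)\ge N_\xi$ at termination, and UCB satisfies $m(\xi)=N_\xi$.
\end{proposition}
\begin{proof}
The inequality follows from Lemma~\ref{lem:stop}. On $A_{\xi^\star}$ the largest upper bound is always at least $\mu^\star$, so UCB never samples $\xi$ more than $N_\xi$ times.
\end{proof}

Let $c^0_{\xi,m}$ be the half-length \eqref{eq:radii} with the empirical variance replaced by $0$. It is deterministic, and it is strictly decreasing in $m$ because $\delta<1/2$.

\begin{proposition}[Tail of the complexity]\label{prop:tail}
Assume that every arm has a bounded density, and let $\M$ be the complexity of UCB.
\begin{enumerate}
\item[(i)] If $\tau>0$ and no mean is zero, then $\P(\M>t)=O(\sqrt{\log t/t})$.
\item[(ii)] Assume that, for some $\nu\ne\xi^\star$ and $m\ge1$, the point $u=\mu^\star-c^0_{\nu,m}$ satisfies $\epsilon|u|<c^0_{\nu,m}$ and the density of $Z(\nu)$ is bounded away from $0$ near $u$. Then
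\[
\liminf_{t\to\infty}\sqrt{t/\log t}\ \P(\M>t)>0 .
\]
\end{enumerate}
Under both assumptions, $\M$ is almost surely finite and $\E(\M^s)<\infty$ if and only if $s<1/2$.
\end{proposition}

\begin{proof}
Each $\beta^+_{\xi,j}$ has a bounded density. This is clear for the first choice in \eqref{eq:radii}. For the second, $\beta^+_{\xi,j}$ is the sum of $Z(\xi)_1$ and of a function of the differences $Z(\xi)_i-Z(\xi)_1$, and these $j$ variables have a bounded joint density with bounded support.

(i) There is a deterministic sequence $\bar c_j=O(\sqrt{\log j/j})$ with $c_{\xi,j}\le\bar c_j$ for all $\xi$. Let $k=\lfloor t/K\rfloor$. With probability at least $1-Kd_k$, the $k$th interval of every arm contains its mean. Assume this, and that $\M>t$. At some step, the algorithm has not stopped and it selects an arm $\zeta$ having $k$ samples. Every active arm then has its upper bound in $[\beta^-_{\zeta,k},\beta^+_{\zeta,k}]$, hence within $2\bar c_k$ of $\mu_\zeta$. One of them, say $\xi$ with $j$ samples, is not precise. For large $t$, this gives
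\[
\bar c_j\ge\tfrac\epsilon2|\beta^+_{\xi,j}|\ge\tfrac\epsilon4|\mu_\zeta|,
\]
so $j\le j_0$ with $j_0$ independent of $t$. Therefore
\[
\P(\M>t)\le Kd_k+\sum_{\zeta,\xi}\sum_{j\le j_0}\P\big(|\beta^+_{\xi,j}-\mu_\zeta|\le2\bar c_k\big)=O(\sqrt{\log t/t}).
\]

(ii) Let $E_x$ be the event that $\beta^+_{\nu,m}<\mu^\star+x$ and that, for every $k\le m$, arm $\nu$ with $k$ samples is not precise and $\beta^-_{\nu,k}<\mu^\star<\beta^+_{\nu,k}$. Write its first $m$ samples as $u+s+v_i$ with $v_1=0$. Then
\[
\beta^+_{\nu,k}=\mu^\star+(c^0_{\nu,k}-c^0_{\nu,m})+s+h_k(v),
\]
where $h_k$ is continuous and $h_k(0)=0$. For a small fixed $\eta$ and all small $x$, the set $\{\max_i|v_i|\le\eta,\ 0<s+h_m(v)<x\}$ is contained in $E_x$, and all samples are close to $u$ on it. Its volume is $(2\eta)^{m-1}x$, so $\liminf_{x\to0}\P(E_x)/x>0$.

By the law of large numbers and the law of the iterated logarithm, $(\beta^+_{\xi^\star,k}-\mu^\star)\sqrt{k/\log k}$ converges almost surely to a constant $2a>0$. Put $x_t=a\sqrt{\log t/t}$. Almost surely on $A_{\xi^\star}$, all the $\beta^+_{\xi^\star,k}$ are strictly larger than $\mu^\star$. Hence the probability of
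\[
E'_t=\Big\{\min_{k\le t}\beta^+_{\xi^\star,k}>\mu^\star+x_t\Big\}\cap\bigcap_{\xi\ne\nu}A_\xi
\]
tends to $\P(\bigcap_{\xi\neq\nu}A_\xi)\ge1-\lambda$. On $E_{x_t}\cap E'_t$, as long as at most $t$ samples have been drawn, $\nu$ has at most $m$ samples. Both $\nu$ and $\xi^\star$ are then active and $\nu$ is not precise, so $\M>t$. The two events are independent, which proves (ii).
\end{proof}

For Gaussian arms, the assumption of (ii) holds with $m=1$ as soon as $c_{\nu,1}>\tau|\mu^\star|/2$. We next describe the whole distribution of $\M$ when no single arm dominates $S$.

\begin{proposition}[Limit law]\label{prop:frechet}
Consider a sequence of problems satisfying (G) and $\max_{\xi\neq\xi^\star} n_\xi/S\to0$. Let
\[
\Lambda=\sum_{\xi\ne\xi^\star}\omega(\Delta_\xi)\,n_\xi,\qquad\mathcal T=8\Lambda^2\log(\Lambda^4/\delta).
\]
Then the complexity of UCB satisfies $\P(\M\le s\mathcal T)\to\exp(-1/\sqrt s)$ for every $s>0$.
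\end{proposition}

\begin{proof}
We have $K\to\infty$, hence $L\to\infty$, and $\kappa S\le\Lambda\le CS$. Let $t=\lfloor s\mathcal T\rfloor$. Then $\ell_t\sim\log(\Lambda^4/\delta)$, so $2\Lambda c_t\to1/\sqrt s$. In particular $c_t\max_\xi n_\xi\to0$, $c_t=o(\Delta_{\min})$ and $S=o(t)$.

Let $\mathcal V(x)$ be the event that no arm $\xi\ne\xi^\star$ has a record in $[\mu^\star-x,\mu^\star+x]$. By independence and Proposition~\ref{prop:rec}(ii),
\begin{equation}\label{eq:vac}
\P(\mathcal V(ac_t))\to\exp(-a/\sqrt s),\qquad a>0 .
\end{equation}
Fix $\eta\in(0,1/2)$. We work on $A\cap D_\eta(\xi^\star)$, whose probability tends to $1$.

Suppose $\M\le t$ and let $\xi\ne\xi^\star$. By \eqref{eq:margin}, its final upper bound is at most $\mu^\star-(1-\eta)c_t$. Each earlier one was at least $\beta^+_{\xi^\star,k}$ for some $k\le t$, hence at least $\mu^\star+(1-\eta)c_t$. So $\mathcal V((1-2\eta)c_t)$ holds.

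Suppose $\M>t$. For $\xi\neq\xi^\star$ we have $m(\xi)\le N_\xi\le n(\Delta_\xi/2)+1\le17n_\xi$. So $\xi^\star$ is selected at a step where it has $k=\lfloor t-17S\rfloor$ samples. Another arm is then active, and its upper bound lies in $[\beta^-_{\xi^\star,k},\beta^+_{\xi^\star,k}]$. Its earlier upper bounds are at least $\mu^\star$, so it has a record in this interval. As $c_k\sim c_t$, the event $\mathcal V((1+2\eta)c_t)$ fails.

We conclude by \eqref{eq:vac}, letting $\eta\to0$.
\end{proof}

\begin{remark}\label{rem:race}
Under (G), the adaptive algorithm of \cite{BMNP}, which samples all active arms at each round, uses at most $CS$ samples on $A$. This is the usual racing argument \cite{EMM}. The best arm is sampled at every round, so an arm with $m$ samples is active only if $4c_m\ge\Delta_\xi$, and each round samples some arm other than $\xi^\star$. By Proposition~\ref{prop:frechet}, UCB needs the square of this bound, times a logarithm.
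\end{remark}

\subsection{Algorithm with a margin}

UCB is slow because it leaves some upper bounds very close to $\mu^\star$. Algorithm~\ref{alg} keeps sampling such arms until they are at distance $g$ from the leader. For $g=0$ it is UCB, and for $g=\infty$ it is uniform sampling.

\begin{algorithm}[h]
\caption{UCB with a margin}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\tau$, $\lambda$, $g\ge0$, $\{Z(\xi)\}_{\xi\in\Xi}$.
\STATE Sample each arm once.
\WHILE{\eqref{eq:stop} does not hold}
\STATE Among the arms with $\beta^+_\xi\ge\max_\nu\beta^+_\nu-g$, sample one that has the fewest samples.
\ENDWHILE
\STATE Return $\hat\xi$ as in \cite[Algorithm 2]{BMNP}.
\end{algorithmic}
\end{algorithm}

Under (G), define the \emph{excess regret} of a sampling rule by
\[
R=\sum_{\xi\ne\xi^\star}\Delta_\xi\,(m(\xi)-N_\xi)_+ .
\]
By Proposition~\ref{prop:min}, on $A$ it is the regret of the rule minus the regret of UCB run on the same samples. Let $\E^\star$ denote the expectation conditional on $A_{\xi^\star}$, an event of probability at least $1-\lambda/K$. UCB satisfies $\E^\star(R)=0$.

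\begin{proposition}[Optimal trade-off]\label{prop:main}
Assume (G), let $0<r\le S$, and let $F$ be defined by \eqref{eq:F}.
\begin{enumerate}
\item[(i)] Every sampling rule with $\E^\star(R)\le r$ satisfies $\E^\star(\M)\ge\kappa F(r)$, even if it knows the means.
\item[(ii)] For $0<g\le\Delta_{\min}/2$, Algorithm~\ref{alg} satisfies $\E^\star(R)\le CgS$ and $\E^\star(\M)\le CF(gS)$.
\end{enumerate}
Consequently, the infimum of $\E^\star(\M)$ over the sampling rules with $\E^\star(R)\le r$ lies between $\kappa F(r)$ and $CF(r)$.
\end{proposition}

\begin{proof}
Up to absolute constant factors, $F(r)$ equals $S+\min(1,r)\,n(r/S)$.

(i) We may assume $\E^\star(\M)<\infty$. By Propositions~\ref{prop:cost} and~\ref{prop:min}, $m(\xi)\ge n_\xi/4$ on $A\cap D_{1/4}(\xi)$. Hence $\E^\star(\M)\ge S/8$.

Let $x=C_1r/S$, where the absolute constant $C_1\ge4$ is chosen below. If $x\ge\Delta_{\min}/4$, then $n(r/S)\le(4C_1)^4S$ by \eqref{eq:n}, and there is nothing more to prove. So assume $x<\Delta_{\min}/4$. For $\xi\ne\xi^\star$, let $z_\xi=n_\xi x/4$ and let $B_\xi$ be the event given by Proposition~\ref{prop:cost}. Set
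\[
H=\sum_{\xi\ne\xi^\star}\max(1,z_\xi)\,\mathbf 1_{B_\xi},\qquad u=\sum_{\xi\ne\xi^\star}z_\xi=\frac{C_1r}4 .
\]

Fix $\xi\neq\xi^\star$ and condition on the seed and on the entire sample sequences of the other arms. The final count $m(\xi)$ is then a stopping time for the samples of $\xi$. On $\bigcap_{\nu\ne\xi}A_\nu$, Lemma~\ref{lem:stop} shows that $\beta^+_\xi<\mu^\star$ or $\beta^-_\xi>\mu_\xi$ at termination, so \eqref{eq:cost} applies. Integrating and summing over $\xi$, we obtain, with $X$ as in \eqref{eq:margin},
\begin{equation}\label{eq:budget}
\E\big[H\,\mathbf 1_{\{X>x\}\cap A}\big]\le11\,\E\big[R\,\mathbf 1_{A_{\xi^\star}}\big]\le11r .
\end{equation}

Let $\mathbb Q$ be the probability conditional on $A\cap D_{1/4}(\xi^\star)$, an event of probability at least $1/2$. Under $\mathbb Q$, the $B_\xi$ are independent and $\mathbb Q(B_\xi)\ge\kappa_1\min(1,z_\xi)$, for an absolute constant $\kappa_1\le1$. We claim that
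\begin{equation}\label{eq:PZ}
\mathbb Q\Big(H\ge\frac{\kappa_1}2\max(1,u)\Big)\ge\frac{\kappa_1}8\min(1,u).
\end{equation}
By monotonicity, it suffices to treat the case where $\mathbb Q(B_\xi)=\kappa_1\min(1,z_\xi)$ for all $\xi$. Then $H$ has mean $\kappa_1u$ and variance at most $\kappa_1u\max(1,u)$. The Paley--Zygmund inequality gives $\mathbb Q(H\ge\kappa_1u/2)\ge\frac{\kappa_1}8\min(1,u)$. Since $H>0$ implies $H\ge1$, this proves \eqref{eq:PZ}.

On the other hand, \eqref{eq:budget} and Markov's inequality give
\[
\mathbb Q\Big(H\ge\frac{\kappa_1}2\max(1,u),\ X>x\Big)\le\frac{44\,r}{\kappa_1\max(1,u)}=\frac{176}{\kappa_1C_1}\min(1,u).
\]
With $C_1=2816/\kappa_1^2$, we deduce that $\mathbb Q(X\le x)\ge\frac{\kappa_1}{16}\min(1,r)$. By \eqref{eq:margin} with $\eta=1/4$, the inequality $X\le x$ implies $c_\M\le4x/3$. Hence
\[
\E^\star(\M)\ge\frac{\kappa_1}{32}\min(1,r)\,n(4x/3)\ge\kappa\min(1,r)\,n(r/S),
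\]
which proves (i).

(ii) We work on $A_{\xi^\star}$, which is independent of the samples of the other arms. An arm is selected only if its upper bound is at least $\mu^\star-g$, so $m(\xi)\le N_\xi(\mu^\star-g)$ for $\xi\ne\xi^\star$. Proposition~\ref{prop:rec}(iii) gives $\E^\star(R)\le C_2gS$, with an absolute constant $C_2\ge1$. Moreover $c_m\le\Delta_\xi/4$ for $m\ge256n_\xi$, so
\begin{equation}\label{eq:sub}
\E^\star(m(\xi))\le1+\sum_{m\ge1}\Phi\big(\sqrt m\,(c_m-\Delta_\xi/2)\big)\le Cn_\xi .
\end{equation}

Suppose that $\xi^\star$ is selected at a step where it has $k$ samples and every other arm has fewer. It is then the only arm within $g$ of the largest upper bound. Since the algorithm has not stopped, another arm $\xi$ is active, and
\[
\beta^+_{\xi^\star,k}-2c_k\le\beta^+_\xi<\beta^+_{\xi^\star,k}-g .
\]
Thus $g<2c_k$ and $|\beta^+_\xi-\mu^\star|\le2c_k$. The earlier upper bounds of $\xi$ are at least $\mu^\star-g$, so $\xi$ has a record in $[\mu^\star-2c_k,\mu^\star+2c_k]$. The probability that some $\xi\neq\xi^\star$ has such a record is at most $\min(1,CSc_k)$. This follows from Proposition~\ref{prop:rec}(i) if $c_k\le\Delta_{\min}/4$, and from $Sc_k\ge1$ otherwise. Therefore
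\[
\E^\star(m(\xi^\star))\le1+\sum_{\xi\ne\xi^\star}\E^\star(m(\xi))+\sum_{k\le n(g/2)}\min(1,CSc_k).
\]
By \eqref{eq:reg}, $\sum_{k\le n}c_k\le2nc_n$. With \eqref{eq:n} and \eqref{eq:sub}, we get $\E^\star(\M)\le CS+C\min(1,gS)\,n(g)$, which proves (ii).

For the last claim, take $g=\min(r/(C_2S),\Delta_{\min}/2)$ and use \eqref{eq:n}, noting that $n(\Delta_{\min}/2)\le16S$.
\end{proof}

\begin{remark}
Letting $r\to0$ in (i) shows that every sampling rule with $\E^\star(R)=0$ has an infinite mean complexity. Up to the logarithm, the optimal complexity decreases like $S^2/r$ for $r\le1$, then like $S^2/r^2$, until it reaches the order $S$ of Remark~\ref{rem:race}.
\end{remark}

\begin{remark}
Fix $\lambda$ and a common gap $\Delta$, and let $K\to\infty$. The regret of UCB is of order $K\log K$, and the scale of its complexity is $\mathcal T\sim160\,\omega(\Delta)^2\Delta^{-4}K^2\log^3K$. Any rule with bounded mean excess regret still needs of the order of $K^2\log^3K$ samples on average. An excess of $\sqrt K\log K$, which is a vanishing fraction of the regret, brings this down to $K\log K$.
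\end{remark}

\section{Test cases}\label{sec:test}

We apply the above arguments to the two examples of \cite[Section 4]{BMNP}. No simulation is involved.

\subsection{First test case}

Here $\Xi=\{3+4i/100:0\le i\le100\}$ and $\tau=\lambda=0.1$. The arm $Z(\xi)$ is uniform on an interval of length $0.1$ centered at $f(\xi)=\sin\xi+\sin(10\xi/3)$. We use the second half-length in \eqref{eq:radii} with $w_\xi=0.1$. Then
\[
\mu^\star=f(6.2)\approx0.887,\qquad c^0_{\xi,1}=0.3\log6060\approx2.613,\qquad u=\mu^\star-c^0_{\xi,1}\approx-1.726 .
\]
Since $f(4.96)\approx-1.704$, the point $u$ is interior to the support of $Z(4.96)$. Also $\epsilon|u|<0.09$. No mean vanishes, because the zeros of $f$ are rational multiples of $\pi$. Both parts of Proposition~\ref{prop:tail} apply. With these half-lengths, UCB-V stops almost surely, but the mean complexity that \cite[Table 1]{BMNP} estimates by $1.9\cdot10^8$ is infinite.

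\subsection{Second test case}

Here $K\ge10$, $\tau=\lambda=1/2$, and the arms are Bernoulli variables with independent uniform means. We use the first half-length in \eqref{eq:radii} with $\gamma_\xi=1/4$, and denote it by $\tilde c_m$. UCB is not run on this example in \cite{BMNP}. Although the arms have no density, its complexity averaged over the means is again infinite.

Fix $m$ with $\tilde c_m<1$ and let $t$ be large. Suppose that $\mu_1\in(\tilde c_m-\tilde c_t/8,\tilde c_m)$, that the other means are below $\tilde c_m/2$, and that the first $m$ samples of arm $2$ are zero. This has probability at least $(\tilde c_t/8)(\tilde c_m/2)^{K-1}2^{-m}$. By Hoeffding's inequality, the probability that $\beta^+_{1,k}\le\mu_1+\tilde c_k/8$ for some $k$ is at most $\sum_k(d_k/2)^{3/4}\le\delta^{3/4}$. So, with conditional probability at least $1-\lambda-\delta^{3/4}>1/3$, we have $\beta^+_{1,k}>\tilde c_m$ for all $k\le t$, and $A_\xi$ holds for all $\xi\ne2$. During the first $t$ samples, arm $2$ is then sampled at most $m$ times. It stays active together with arm $1$, and it is not precise. Hence $\P(\M>t)$ is at least a constant times $\tilde c_t$, which is not summable.

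\subsection{Summary}

Under the stopping rule \eqref{eq:stop}, the slowness of UCB is the cost of its minimal regret, and Algorithm~\ref{alg} reduces this cost at the best possible rate. The trade-off \eqref{eq:F} is proved under (G) only, and its constants are not sharp. Its lower bound also holds for unconditional expectations, since $\P(A_{\xi^\star})\ge1/2$. Its upper bound says nothing about the runs in which an interval of the best arm fails.

\appendix

\section{Intermediate results}

We use the notation of Section~\ref{sec:one}, and $G$ denotes a standard Gaussian variable. For fixed $m$, the bridge $\widetilde W_k=W_k-\frac kmW_m$, $k\le m$, is independent of $W_m$. Let
\[
\pi_m(\theta)=\P(\widetilde W_k+\theta k>0\text{ for all }1\le k\le m).
\]
This function is nondecreasing. Given $W_m$, the walk $W_k+\theta k$ stays positive up to time $m$ with probability $\pi_m(\theta+W_m/m)$.

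\begin{lemma}\label{lem:pi}
We have $\pi_m(\theta)\le C(\theta_++m^{-1/2})$. If $\theta>0$ stays bounded and $m\theta^2\to\infty$, then $\pi_m(\theta)\sim\psi(\theta)$.
\end{lemma}
\begin{proof}
Let $\theta'\ge\theta>0$. By the exponential martingale bound, a walk with drift $\theta'$ started above $\theta m$ stays positive with probability at least $1-e^{-2m\theta^2}$. Hence
\begin{equation}\label{eq:ballot}
\psi(\theta')\ge\pi_m(\theta)\,\Phi\big((\theta'-\theta)\sqrt m\big)\,(1-e^{-2m\theta^2}).
\end{equation}
For $\theta'=\theta\ge m^{-1/2}$, this gives $\pi_m(\theta)\le3\psi(\theta)\le C\theta$. The first claim follows by monotonicity.

For the second, fix $\eta\in(0,1)$. By \eqref{eq:ballot}, $\pi_m(\theta)\le(1+o(1))\,\psi((1+\eta)\theta)$. By the first claim,
\[
\psi((1-\eta)\theta)\le\E\Big[\pi_m\Big((1-\eta)\theta+\frac G{\sqrt m}\Big)\Big]\le\pi_m(\theta)+C\,\E\Big[\Big(\theta+\frac{1+|G|}{\sqrt m}\Big)\mathbf 1_{G>\eta\theta\sqrt m}\Big],
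\]
and the last term is $o(\theta)$. We let $\eta\to0$, using that $\psi(\theta)/\theta$ is positive and continuous on $[0,\infty)$.
\end{proof}

The value $\beta^+_m$ is a record if and only if $\widetilde W_k+k(c_k-c_m)>0$ for all $1\le k<m$. This event is independent of $\beta^+_m$, and we denote its probability by $q_m$. Thus, for any interval $I$,
\begin{equation}\label{eq:rho}
\P(\beta^+_m\text{ is a record and }\beta^+_m-\mu\in I)=\int_I\rho_m,\qquad\rho_m(\Delta)=q_m\sqrt m\,\varphi\big(\sqrt m(\Delta-c_m)\big).
\end{equation}

\begin{lemma}\label{lem:q}
We have $q_m\le Cc_m$. As $L\to\infty$, $q_m\sim\psi(c_m/2)$ uniformly over the $m$ such that $c_m\le3$.
\end{lemma}
\begin{proof}
By \eqref{eq:reg}, $k(c_k-c_m)\le c_m(\sqrt{mk}-k)\le c_m(m-k)/2$. The bridge is invariant in law under time reversal, so $q_m\le\pi_m(c_m/2)$. As $mc_m^2\ge2L$, Lemma~\ref{lem:pi} gives both upper bounds.

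For the lower bound, fix $\eta\in(0,1)$ and let $\theta=(1-\eta)(\frac12-\frac1L)c_m$. For $k\ge(1-\eta)m$, \eqref{eq:reg} gives $k(c_k-c_m)\ge\theta(m-k)$. For $k<(1-\eta)m$, it gives $k(c_k-c_m)\ge\eta b_k/4$, whereas $|\widetilde W_k|\le\eta b_k/5$ on $D_{\eta/10}$. The covariances of the bridge are nonnegative. By Slepian's inequality \cite{Slepian}, the probability that the constraints hold on both ranges of $k$ is at least the product of the two probabilities. So $q_m\ge\pi_m(\theta)\,\P(D_{\eta/10})$. We conclude by Lemma~\ref{lem:pi}, letting $L\to\infty$ and then $\eta\to0$.
\end{proof}

We say that $m$ is \emph{typical} for $\Delta$ if $m\le2n(\Delta)$ and $c_m\le\frac76\Delta$.

\begin{lemma}\label{lem:rho}
For $0<\Delta\le2$, we have $\sum_m\rho_m(\Delta)\le Cn(\Delta)$. As $L\to\infty$, this sum and its restriction to typical $m$ are both equivalent to $\omega(\Delta)n(\Delta)$, uniformly in $\Delta$.
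\end{lemma}
\begin{proof}
Let $n=n(\Delta)$, $v_m=\sqrt m(\Delta-c_m)$ and $a_m=|(m/n)^{1/4}-1|$. By \eqref{eq:reg}, $|v_m|\ge\sqrt{2\ell_m}\,a_m$. We first show that
\begin{equation}\label{eq:dom}
\sum_m\sqrt{\ell_m}\,e^{-v_m^2/4}\le Cn .
\end{equation}
For $m\notin[n/2,2n]$ we have $a_m\ge1/7$. The corresponding terms are at most $Ce^{-a_m^2}$, and their sum is at most $Cn$. For $m\in[n/2,2n]$ we have $a_m\ge|m-n|/(8n)$ and $|\ell_m-\ell_n|\le2$. These terms sum to at most $C\sqrt{\ell_n}(1+n/\sqrt{\ell_n})$, which is at most $Cn$ because $\ell_n\le2n$. This proves \eqref{eq:dom}. By Lemma~\ref{lem:q}, $\rho_m(\Delta)\le C\sqrt{\ell_m}\,e^{-v_m^2/2}$, and the first claim follows.

Let $\sigma=2\sqrt n/\Delta=n\sqrt{2/\ell_n}$, so that $\sigma\to\infty$ and $\sigma/n\to0$. Fix $h>0$. If $|m-n|>h\sigma$, then $|v_m|\ge\kappa\min(h,\sqrt L)$. By \eqref{eq:dom}, these $m$ contribute at most $Cn\exp(-\kappa\min(h^2,L))$. The other $m$ are typical for large $L$. For them, \eqref{eq:reg} and Lemma~\ref{lem:q} give $v_m=(m-n)/\sigma+o(1)$ and $q_m\sim\psi(\Delta/2)$. Their contribution is a Riemann sum, equivalent to
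\[
\psi(\Delta/2)\sqrt n\,\sigma\int_{-h}^h\varphi=\omega(\Delta)\,n\int_{-h}^h\varphi .
\]
We conclude by letting $h\to\infty$.
\end{proof}

\section{Proof of Proposition \ref{prop:rec}}\label{app:rec}

Let $I=[y-x,y+x]$. For $\Delta'\in[\Delta-x,\Delta+x]$ we write $n'=n(\Delta')$, so that $n'\le16n$. By \eqref{eq:rho} and Lemma~\ref{lem:rho}, the mean number of records in $I$ is at most $Cnx$. This proves (i).

Suppose that $\beta^+_m=\mu+\Delta'$ is a record, and let $T$ be the waiting time until the next one. With $W'_i=W_{m+i}-W_m$,
\begin{equation}\label{eq:incr}
(m+i)(\beta^+_{m+i}-\beta^+_m)=W'_i-i\Delta'+b_{m+i}-b_m .
\end{equation}
If $c_m\le\frac76\Delta'$, the right-hand side is at most $W'_i-i\Delta'/8$, by \eqref{eq:b}. Below, probabilities and expectations concerning $T$ are conditional on $\F_m$.

We now prove (ii). Here $x/\Delta\to0$, so $n'\sim n$ and $\omega(\Delta')\sim\omega(\Delta)$. By Lemma~\ref{lem:rho}, the mean number of records in $I$ is equivalent to $2\omega(\Delta)nx$, which gives the upper bound. The same equivalent holds if we count only the records whose index $m$ is typical for their level $\Delta'$.

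Consider such a record and fix $k\ge1$. We have $\P(T>k)\le\P(W'_i\ge0\text{ for all }i\le k)$, which tends to $0$ as $k\to\infty$. For $1\le i\le k$, the conditional density of $\beta^+_{m+i}$ is at most $m+k$. The probability that one of these $k$ values lies in $I$ is thus at most $2xk(2n'+k)$, which tends to $0$ for fixed $k$. If $T\le k$ and none of them lies in $I$, the record is the last one in $I$. This therefore happens with probability $1-o(1)$. As at most one record is the last one in $I$, the lower bound in (ii) follows.

We finally prove (iii). The difference $N(y-x)-N(y)$ is the sum of the waiting times that follow the records in $[y-x,y)$. Let $e_m(\Delta')=\E[T]$. By \eqref{eq:rho}, it suffices to show that
\begin{equation}\label{eq:wait}
\sum_m\rho_m(\Delta')\,e_m(\Delta')\le Cn'/\Delta',\qquad\Delta'\in[\Delta/2,\Delta].
\end{equation}
If $c_m\le\frac76\Delta'$, Theorem~\ref{th:walk} gives $e_m(\Delta')\le1/\psi(\Delta'/8)\le C/\Delta'$. By Lemma~\ref{lem:rho}, these $m$ contribute at most $Cn'/\Delta'$.

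Suppose $c_m>\frac76\Delta'$, so that $m<n'$. By \eqref{eq:b} and \eqref{eq:incr}, $T>i$ implies that $W'_j+jc_m>0$ for all $1\le j\le i$, and that $W'_i\ge i(\Delta'-c_i)$. Conditioning on $W_i'$, then using Lemma~\ref{lem:pi} and the Cauchy--Schwarz inequality, we get
\[
\P(T>i)\le\E\Big[\pi_i\Big(c_m+\frac G{\sqrt i}\Big)\mathbf 1_{G\ge\sqrt i(\Delta'-c_i)}\Big]\le C\,(c_m+i^{-1/2})\,\Phi\big(\sqrt i(c_i-\Delta')\big)^{1/2}.
\]
For $i\ge16n'$, the last factor is at most $\exp(-i\Delta'^2/16)$. Since $n'\ge\Delta'^{-2}\ge c_m^{-2}$, summing over $i$ gives $e_m(\Delta')\le Cc_mn'$. Moreover $c_m-\Delta'\ge c_m/7$, so Lemma~\ref{lem:q} yields
\[
c_m\,\rho_m(\Delta')\le C\,\ell_m\,m^{-1/2}e^{-\ell_m/49}\le C/b_m .
\]
By \eqref{eq:reg}, $b_m\ge b_{n'}(m/n')^{3/4}$, hence $\sum_{m\le n'}1/b_m\le4n'/b_{n'}=4/\Delta'$. These $m$ also contribute at most $Cn'/\Delta'$. This proves \eqref{eq:wait}, and (iii) follows. \qed

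\end{document}
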